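# An Efficient Estimator for Confounding Strength

Claude

*Autonomous unpublished manuscript*

**Abstract.** Under independent causal mechanisms, hidden confounding shows in the orientation of the regression vector relative to the eigenvectors of the feature covariance. When the sample size is proportional to the dimension $d$, these eigenvectors cannot be estimated. Rendsburg et al. (2022) showed that confounding strength can still be estimated consistently. We ask how much information about confounding such a sample retains, and we determine it exactly. The Fisher information is given by an integral equation whose kernel is the divided difference of the Ledoit–Péché shrinkage function. From it we obtain the sharp constant in the local minimax squared error, which is of order $1/d$, and an estimator that attains it without knowing any parameter. The existing consistent estimator can miss this bound by an arbitrarily large factor. The same argument gives the minimax error for the causal effect itself.

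## 1 Introduction

A regression of a target $y$ on features $x$ mixes the causal effect of $x$ with the effect of hidden common causes. For example, a regression of blood pressure on many dietary variables also picks up habits that influence both. Confounding strength is the share of the regression vector that is due to such causes. Janzing and Schölkopf (2018) observed that it becomes identifiable in high dimensions if the causal mechanisms are drawn independently, because confounding inflates the regression vector along the directions in which $x$ varies little.

Their estimator maximizes a likelihood written in terms of the population covariance $\Sigma$. Rendsburg et al. (2022) showed that inserting the sample covariance makes it inconsistent when $d/n\to\gamma\in(0,1)$. They restored consistency by estimating each term of the population likelihood with random matrix theory.

The population likelihood, however, belongs to an observer who knows the eigenvectors of $\Sigma$. It need not weight the data well for an observer who does not. This raises the question of this paper: *how much information about confounding is left when the eigenvectors are known only through the sample, and which estimator uses all of it?* We make the following contributions:

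- We compute the limiting Fisher information (Theorem 5). The coordinates of the regression vector in the sample eigenbasis cannot be treated as independent: their dependence enters at leading order through an integral operator.
- We prove a local minimax lower bound for confounding strength that holds for all estimators (Theorem 7), and we attain it, including the constant (Theorem 9). The lower bound holds even if the eigenvalues of $\Sigma$ are known, while the estimator does not use them.
- We show that the efficiency of the estimator of Rendsburg et al. (2022) tends to zero as $\gamma\to1$ (Proposition 10).
- We determine the minimax Euclidean error for the causal effect, and show that ridge regression does not attain it (Theorem 11).

Section 2 reviews related work, and Section 3 sets up the model and tools. Section 4 derives the information and the lower bound. Section 5 treats the estimators, and Section 6 discusses limitations. The longer proofs are in the appendices.

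## 2 Related work

Confounding strength was introduced by Janzing and Schölkopf (2017) for a scalar confounder, and Liu and Chan (2018) gave a moment-based method of detection. We use the multivariate model of Janzing and Schölkopf (2018). Janzing (2019) and Vankadara et al. (2022) relate confounding strength to the choice of a ridge penalty. The closest work is Rendsburg et al. (2022), who prove consistency and leave rates of convergence open. We are not aware of an earlier efficiency bound for this problem.

Without confounding, our model is the random-effects model studied by Dicker and Erdogdu (2017). There the likelihood given the design does not involve $\Sigma$, so our question does not arise. Moment estimators under unknown covariance were developed by Dicker (2014) and Kong and Valiant (2018), and our pilot estimator is of this type. Lower bounds for other regression functionals under unknown covariance appear in Verzelen and Gassiat (2018), Kong and Valiant (2018) and Lu (2026).

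On the technical side, Ledoit and Péché (2011) found the diagonal of $\Sigma^{-1}$ in the sample eigenbasis; see Bun et al. (2017) for a survey. We also need the off-diagonal entries, for which we prove a coarse analogue of eigenstate thermalization (Cipolloni et al., 2021). Integration by parts on the orthogonal group is a standard tool for matrix integrals (Collins et al., 2009), and we apply it to the posterior of the eigenvectors. The last step of our lower bound follows Hodges and Lehmann (1951). Our estimator is a one-step version of the optimally weighted method of moments (Hansen, 1982).

## 3 Preliminaries

### 3.1 The confounded causal model

Let $M\in\mathbb R^{d\times l}$ have rank $d$, and consider
$$z\sim\mathcal N(0,I_l),\qquad \varepsilon\sim\mathcal N(0,\sigma^2),\qquad x=Mz,\qquad y=x^T\beta+z^T\alpha+\varepsilon .$$
Write $\Sigma=MM^T$, $\Omega=\Sigma^{-1}$ and $\delta=\Omega M\alpha$. Then $y\mid x\sim\mathcal N(x^T(\beta+\delta),\tilde\sigma^2)$ with $\tilde\sigma^2=\sigma^2+\|(I-M^+M)\alpha\|^2$. The *confounding strength* is
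$$\zeta=\frac{\|\delta\|^2}{\|\beta\|^2+\|\delta\|^2}.$$

Independence of mechanisms means that $\beta\sim\mathcal N(0,bI_d)$ and $\alpha\sim\mathcal N(0,aI_l)$ are independent. Then $\delta\sim\mathcal N(0,a\Omega)$, and $\tilde\sigma^2$ is independent of $(\beta,\delta)$. Since neither $l$ nor $\sigma^2$ is known, we condition on $\tilde\sigma^2$ and treat $s=\tilde\sigma^2/n$ as an unknown parameter. In the scaling of Rendsburg et al. (2022), where $l/d\to\tilde\gamma$, one has $s\to\gamma(\tilde\gamma-1)a$.

**Assumption 1.** We observe $n$ samples, collected in $X\in\mathbb R^{d\times n}$ and $Y\in\mathbb R^n$. As $d\to\infty$:

- (A1) The parameter $\vartheta=(b,a,s)$ converges to a point of $(0,\infty)^3$.
- (A2) $d/n\to\gamma\in(0,1)$.
- (A3) The eigenvalues of $\Sigma$ lie in a fixed interval $[h_1,h_2]\subset(0,\infty)$. Their empirical distribution converges to a law $\nu$ that is not a point mass.

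Finite-dimensional expressions use the current value of $\vartheta$, and limits use its limiting value. Define
$$S=\tfrac1nXX^T,\qquad \hat\beta=(XX^T)^{-1}XY,\qquad \hat s=\frac{\|Y-X^T\hat\beta\|^2}{n(n-d)} .$$
The statistic $D=(S,\hat\beta,\hat s)$ is sufficient for $(\Sigma,s,\beta,\delta)$. By Rao–Blackwellization, lower bounds need only be proved for functions of $D$.

Given $X$, the vectors $\beta$, $\delta$ and $\hat\beta-\beta-\delta$ are independent centered Gaussians with covariances $bI$, $a\Omega$ and $sS^{-1}$. Hence
$$\hat\beta\mid X\sim\mathcal N(0,K),\qquad K=bI+a\Omega+sS^{-1}.$$
Independently of these vectors and of $X$, we have $\hat s\sim s\chi^2_{n-d}/(n-d)$. Thus $d\operatorname{Var}\hat s\to\sigma_s^2:=2\gamma s^2/(1-\gamma)$.

The target $\zeta$ is itself random. Put
$$\tau_d=\tfrac1d\operatorname{Tr}\Omega,\qquad \tau=\int\lambda^{-1}d\nu,\qquad \tau_2=\int\lambda^{-2}d\nu,\qquad \kappa=\frac{ab\tau}{(b+a\tau)^2}.$$
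Since $\zeta$ is bounded, the delta method holds in $L^2$ and gives
$$\sqrt d\Big(\zeta-\frac{a\tau_d}{b+a\tau_d}\Big)=\kappa Z+o_{L^2}(1),\qquad Z=\frac1{\sqrt d}\Big(\frac{\|\delta\|^2}{a\tau_d}-\frac{\|\beta\|^2}{b}\Big).\tag{1}$$

### 3.2 Tools from random matrix theory

A *test function* is a continuous function on $(0,\infty)$ that is bounded by a polynomial in $\lambda$ and $1/\lambda$. We write $O_L(\cdot)$ for a bound that holds in every $L^p$ with $p<\infty$. We use four known facts.

**(T1)** We have $\|S\|+\|S^{-1}\|=O_L(1)$. With probability tending to one, the spectrum of $S$ lies in a fixed compact subset of $(0,\infty)$. Its empirical distribution converges to a law $\mu$ whose moments are polynomials in $\gamma$ and the moments of $\nu$ (see Bai and Silverstein, 2010).

**(T2)** The law $\mu$ has a density, and its Stieltjes transform $m_\mu(z)=\int(\lambda-z)^{-1}d\mu$ extends continuously from the upper half-plane to $(0,\infty)$ (Silverstein and Choi, 1995). For test functions $f$,
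$$\tfrac1d\operatorname{Tr}\big(\Omega f(S)\big)\to\int f\omega\,d\mu,\qquad \omega(\lambda)=\frac{1-\gamma}{\lambda}-2\gamma\operatorname{Re}m_\mu(\lambda)\tag{2}$$
(Ledoit and Péché, 2011, Theorem 1.5). In particular $1/h_2\le\omega\le1/h_1$ on the support of $\mu$. Off the support, we redefine $\omega$ so that it is continuous and obeys the same bounds.

**(T3)** The trace of a fixed product of factors $S$, $S^{-1}$ and $\Omega$ differs from its mean by $O_L(1)$. This follows from the Gaussian Poincaré inequality in $L^p$, since by (T1) the gradient with respect to $\Sigma^{-1/2}X$ has norm $O_L(1)$.

**(T4)** If $G$ is a product of factors $S$ and $\Omega$, the Stein–Haff identity (Haff, 1979) states
$$n\,\mathbb E\operatorname{Tr}(\Omega G)=(n-d-1)\,\mathbb E\operatorname{Tr}(S^{-1}G)+\sum_{G=PSQ}\mathbb E\big[\operatorname{Tr}P\operatorname{Tr}Q+\operatorname{Tr}(PQ^T)\big].$$
The sum runs over the occurrences of $S$ in $G$.

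Limits of normalized traces are taken in probability. By (T1), they also hold in every $L^p$. Put $p_j=\int\lambda^jd\mu$ and $q_j=\int\lambda^j\omega\,d\mu$, with empirical versions
$$\hat p_j=\tfrac1d\operatorname{Tr}S^j,\qquad \hat q_j=\frac{n-d-1+j}{n}\,\hat p_{j-1}+\frac dn\sum_{\ell=0}^{j-1}\hat p_\ell\,\hat p_{j-1-\ell}\quad(j\ge0).$$

**Lemma 2 (Mixed moments).** For $i,j\ge0$ we have $\hat q_j=\frac1d\operatorname{Tr}(\Omega S^j)+O_L(1/d)$, with an error of mean zero. Moreover,
$$\tfrac1d\operatorname{Tr}(\Omega S^i\Omega S^j)\to\pi_{ij}:=(1-\gamma)q_{i+j-1}+\gamma\sum_{\ell=0}^{i-1}p_\ell q_{i+j-1-\ell}+\gamma\sum_{\ell=0}^{j-1}p_\ell q_{i+j-1-\ell}.\tag{3}$$

*Proof.* Apply (T4) to $G=S^j$ and to $G=S^i\Omega S^j$, and remove the expectations with (T3). In the second case, the terms $\operatorname{Tr}(PQ^T)=O_L(d)$ vanish after division by $nd$. ∎

In particular, $q_0=\tau=(1-\gamma)p_{-1}$, $q_1=1$ and $q_2=(1+\gamma)p_1$. Since $p_1=\int\lambda\,d\nu$ and $p_2=\int\lambda^2d\nu+\gamma p_1^2$, we obtain
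$$p_1q_2-p_2q_1=-\operatorname{Var}_\nu(\lambda)\ne0.\tag{4}$$
Therefore $\omega$ is not constant on the support of $\mu$.

## 4 The information about confounding in a proportional sample

Section 4.1 describes $\Omega$ in the sample eigenbasis. Section 4.2 determines which part of it the data can see, and Section 4.3 turns this into a lower bound. Matrix entries always refer to an eigenbasis of $S$, with eigenvalues $\lambda_1,\dots,\lambda_d$. The bracket $\langle\cdot,\cdot\rangle$ is the inner product of $L^2(\mu)$.

### 4.1 The sample coordinates are dependent at leading order

By (2), the coordinates $\hat\beta_i$ have the variance profile
$$v(\lambda)=b+a\,\omega(\lambda)+s/\lambda .$$
The plug-in estimator fits the profile $b+a/\lambda$ instead, which explains its bias. The profile is not the whole description, because the off-diagonal entries of $\Omega$ carry a positive fraction of its squared Frobenius norm. To describe them, define
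$$k(\lambda,\lambda')=-\gamma\,\frac{\omega(\lambda)-\omega(\lambda')}{\lambda-\lambda'},\qquad (\mathcal Kf)(\lambda)=\int k(\lambda,\lambda')f(\lambda')\,d\mu(\lambda').$$

**Proposition 3 (The precision matrix in the sample eigenbasis).** Under Assumption 1, the kernel $k$ is nonnegative $\mu\otimes\mu$-almost everywhere and $\mathcal K1\le h_1^{-2}$. Hence $\mathcal K$ is a bounded self-adjoint operator on $L^2(\mu)$. For bounded continuous $\Psi$,
$$\frac1d\sum_{i,j}\Omega_{ij}^2\,\Psi(\lambda_i,\lambda_j)\to\int\Psi(\lambda,\lambda)\,\omega(\lambda)^2\,d\mu+\iint\Psi\,k\,d\mu\,d\mu .$$

The proof, in Appendix A, reads off the kernel from the moments (3) and shows that no further mass accumulates near the diagonal.

By (T1), the statement extends to products of test functions. Expanding $K$ gives
$$\tfrac1d\operatorname{Tr}\big(f(S)Kf(S)K\big)\to\langle f,\Gamma f\rangle,\qquad \Gamma f:=v^2f+a^2\mathcal Kf .\tag{5}$$
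Since $K\succeq bI$, we have $\Gamma\succeq b^2$, so $\Gamma$ is invertible.

### 4.2 The data see only functions of the sample covariance

To model ignorance of the eigenvectors, replace $\Sigma$ by $O\Sigma O^T$ with $O$ Haar distributed on the orthogonal group. We call this the *rotated model*. If $\Omega$ were known, the scores of $\hat\beta$ would have the form
$$H(A)=\xi^TA\xi-\operatorname{Tr}(AK^{-1}),\qquad \xi=K^{-1}\hat\beta,$$
with matrices $A$ that depend on $(S,\Omega)$. The scores of the rotated model are their conditional expectations given $D$. For a sequence of such matrices, we therefore use the seminorm
$$\|A\|_*=\limsup_{d\to\infty}\frac{\|\mathbb E[H(A)\mid D]\|_{L^2}}{\sqrt d}\ \le\ \frac{\sqrt2}{b}\limsup_{d\to\infty}\Big(\frac1d\mathbb E\|A\|_F^2\Big)^{1/2}.\tag{6}$$

For $\psi\in L^2(\mu)$, we write $A\simeq\psi$ if $\|A-\psi_j(S)\|_*\to0$ for some test functions $\psi_j\to\psi$ in $L^2(\mu)$. This relation is linear. By (6), it implies $\|A\|_*\le\sqrt2\,\|\psi\|/b$. The next proposition is the main technical step.

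**Proposition 4 (Projection onto the data).** In the rotated model under Assumption 1, every test function $f$ satisfies
$$f(S)\Omega\simeq\omega f,\qquad \Omega f(S)\Omega\simeq\omega^2f+\mathcal Kf,\qquad Kf(S)K\simeq\Gamma f .$$
Moreover, $\frac1d\,\mathbb E\big\|\mathbb E[\beta\mid D]-(b/v)(S)\hat\beta\big\|^2\to0$.

The full proof is in Appendix B. It rotates $\Omega$ in the plane of two sample eigenvectors, which changes the log-likelihood of $S$ at the rate $-n(\lambda_i-\lambda_j)\Omega_{ij}$. Integration by parts then exchanges the entry $\Omega_{ij}$ for a factor $1/n$ and a Hermite polynomial of higher degree. The sum of these higher-degree terms is negligible.

Let $\phi=(1,\omega,1/\lambda)^T$ be the gradient of $v$ in $\vartheta$, and let $e_3=(0,0,1)^T$.

**Theorem 5 (Fisher information).** Under Assumption 1, the Fisher information for $\vartheta$ in the rotated model, divided by $d$, converges to the positive definite matrix
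$$J=\tfrac12\langle\phi,\Gamma^{-1}\phi^T\rangle+\sigma_s^{-2}e_3e_3^T .$$

*Proof.* If $\Omega$ is observed as well, the score in the direction $w/\sqrt d$ is
$$U_w=\frac{H(w_1I+w_2\Omega+w_3S^{-1})}{2\sqrt d}+\frac{w_3(n-d)}{2s^2\sqrt d}(\hat s-s).\tag{7}$$
The score of the rotated model is $\mathbb E[U_w\mid D]$. For a polynomial $f$ and $c\in\mathbb R$, define
$$L(f,c)=\frac{\hat\beta^Tf(S)\hat\beta-\operatorname{Tr}(f(S)K)}{\sqrt d}+c\sqrt d\,(\hat s-s).\tag{8}$$
Its first term equals $H(Kf(S)K)/\sqrt d$. By (5), its variance tends to $2\langle f,\Gamma f\rangle+\sigma_s^2c^2$. By Lemma 2, it is within $O_L(d^{-1/2})$ of a function of $D$.

Take $c=w_3/\sigma_s^2$, and take $f$ within $\epsilon$ of $\frac12\Gamma^{-1}(w^T\phi)$ in $L^2(\mu)$. Proposition 4 gives
$$\limsup\big\|\mathbb E[U_w\mid D]-L(f,c)\big\|_{L^2}=O(\epsilon).$$
Letting $\epsilon\to0$ shows that the variance of the score tends to $w^TJw$. Finally, $w^TJw=0$ forces $w_3=0$ and $w_1+w_2\omega=0$, so $w=0$ by (4). ∎

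Independent coordinates $\hat\beta_i\sim\mathcal N(0,v(\lambda_i))$ would give the same formula without $\mathcal K$. By (4), however, $\mathcal K$ is never zero.

**Example.** Let $1<\tilde\gamma<1/\gamma$, and let $M$ be $\sqrt{n/l}$ times the $d\times l$ corner of a Haar orthogonal $n\times n$ matrix. The polar decomposition of a $d\times n$ Gaussian matrix shows that $S$ has the eigenvalue law of a white sample covariance with $l$ samples. So $\mu$ is the Marčenko–Pastur law with ratio $1/\tilde\gamma$, and (2) gives
$$\omega(\lambda)=\gamma\tilde\gamma+\frac{1-\gamma\tilde\gamma}{\lambda},\qquad k(\lambda,\lambda')=\frac{\gamma(1-\gamma\tilde\gamma)}{\lambda\lambda'} .$$
The kernel has rank one. With $G=\int\phi\phi^Tv^{-2}d\mu$ and $\varrho=a^2\gamma(1-\gamma\tilde\gamma)$, the Sherman–Morrison formula yields
$$J=\frac12\Big(G-\frac{\varrho\,Ge_3e_3^TG}{1+\varrho\,G_{33}}\Big)+\sigma_s^{-2}e_3e_3^T.$$
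Here, treating the coordinates as independent overstates the information.

### 4.3 A lower bound for all estimators

Let $g=g(\vartheta)=(-1/b,\,1/a,\,0)^T$ be the gradient of $\log(a/b)$, and put
$$u=\frac a\tau\big(\omega^2+\mathcal K1\big)-b .$$
Given $X$, the covariance of $L(f,c)$ and $Z$ is $\frac2d\operatorname{Tr}\big(f(S)(a\Omega^2/\tau_d-bI)\big)$. By Proposition 3, it tends to $2\langle f,u\rangle$. Therefore
$$\mathbb E\big(L(f,c)-Z\big)^2\to\mathcal V(f,c):=2\langle f,\Gamma f\rangle-4\langle f,u\rangle+\sigma_s^2c^2+2+2\tau_2/\tau^2 .\tag{9}$$

**Definition 6 (Efficient variance).** Let $V$ be the minimum of $\mathcal V(f,c)$ over $f\in L^2(\mu)$ and $c\in\mathbb R$ subject to
$$\langle f,\phi\rangle+ce_3=g .\tag{10}$$

Put $w=J^{-1}\big(g-\langle\phi,\Gamma^{-1}u\rangle\big)$. By Lagrange multipliers, the minimizer is given by the integral equation
$$v^2f_*+a^2\mathcal Kf_*=u+\tfrac12w^T\phi,\qquad c_*=w_3/\sigma_s^2,\tag{11}$$
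and
$$V=2+2\tau_2/\tau^2-2\langle u,\Gamma^{-1}u\rangle+w^TJw .$$
The last term is the cost of the constraint (10), that is, of not knowing $\vartheta$.

**Theorem 7 (Local minimax lower bound).** Fix $\vartheta\in(0,\infty)^3$ and a sequence $(n,\Sigma)$ that satisfies (A2) and (A3). Every sequence of estimators $\hat\zeta=\hat\zeta(X,Y)$ satisfies
$$\lim_{C\to\infty}\ \liminf_{d\to\infty}\ \sup_{O^TO=I}\ \sup_{\|\vartheta'-\vartheta\|\le C/\sqrt d}\ d\;\mathbb E_{O\Sigma O^T,\vartheta'}(\hat\zeta-\zeta)^2\ \ge\ \kappa^2V .$$

*Proof.* We may assume that $\hat\zeta$ is a function of $D$ with values in $[0,1]$, and that $V>0$. Let $\mathbb E_x$ denote expectation in the rotated model with parameter $\vartheta+xw/\sqrt d$. Fix $C>0$ and put
$$\Delta=\frac{\sqrt d}{\kappa}(\hat\zeta-\zeta),\qquad \mathcal R^2=\liminf_{d\to\infty}\sup_{|x|\le C}\mathbb E_x\Delta^2 .$$
It suffices to show $\mathcal R\ge V/(\sqrt V+1/C)$. Assume $\mathcal R<\infty$ and pass to a subsequence that attains the liminf.

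Let $T=\sqrt d\,\big(\hat\zeta-a\tau_d/(b+a\tau_d)\big)/\kappa$, centered at the fixed parameter $\vartheta$. By (1), uniformly in $|x|\le C$,
$$\Delta=T-x\,g^Tw-Z+o_{L^2}(1).$$
Hence $T$ is bounded in $L^2$, and $B(x)=\mathbb E_xT-x\,g^Tw$ satisfies $|B(\pm C)|\le\mathcal R+o(1)$. For each $d$ the statistic $T$ is bounded, so $B'(x)=\mathbb E_x[TU_w]-g^Tw$. The mean value theorem gives points $x_d\in[-C,C]$ with
$$\mathbb E_{x_d}[TU_w]\ge g^Tw-\mathcal R/C-o(1).$$
From now on we work at $x_d$. This sequence of parameters satisfies Assumption 1.

Choose a polynomial $f$ within $\epsilon$ of $f_*$ in $L^2(\mu)$. Put $L=L(f,c_*)$ and $W=L-Z$. Gaussian conditioning gives
$$\mathbb E[Z\mid\Omega,D]=H(a\Omega^2/\tau_d-bI)/\sqrt d.$$
The terms with $\hat s$ in (7) and (8) agree up to $o_{L^2}(1)$. Thus $\mathbb E[W-U_w\mid D]=\mathbb E[H(A)\mid D]/\sqrt d+o_{L^2}(1)$ for a matrix $A$ that, by Proposition 4 and (11), satisfies
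$$A\simeq\Gamma f-u-\tfrac12w^T\phi=\Gamma(f-f_*).$$
Since $T$ is a function of $D$, it follows that $\mathbb E[TW]=\mathbb E[TU_w]+O(\epsilon)+o(1)$.

By (10) and (11),
$$\mathbb E[LW]\to2\langle f,\Gamma f-u\rangle+\sigma_s^2c_*^2=g^Tw+O(\epsilon).$$
Using $\mathbb EW=0$ and omitting errors $O(\epsilon)+o(1)$, we obtain
$$\mathbb E[\Delta W]=\mathbb E[TW]-\mathbb E[ZW]\ \ge\ \mathbb E[LW]-\mathbb E[ZW]-\mathcal R/C=\mathbb EW^2-\mathcal R/C .$$
By (9), $\mathbb EW^2\to V+O(\epsilon)$. The Cauchy–Schwarz inequality and $\epsilon\to0$ give $\mathcal R\sqrt V\ge V-\mathcal R/C$, as required. ∎

## 5 An efficient estimator for confounding strength

### 5.1 Polynomial weights attain the bound

We solve (11) approximately over polynomials $f=\sum_{j=1}^Nf_j\lambda^j$, which avoids estimating $\omega$ pointwise. For $N\ge2$, let $V_N$ be the minimum in Definition 6 restricted to these polynomials. This quadratic program involves only moments, since
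$$\begin{aligned}
\langle\lambda^i,\Gamma\lambda^j\rangle&=b^2p_{i+j}+2bs\,p_{i+j-1}+s^2p_{i+j-2}+2ab\,q_{i+j}+2as\,q_{i+j-1}+a^2\pi_{ij},\\
\langle\lambda^j,u\rangle&=a\,\pi_{0j}/q_0-b\,p_j,\\
\langle\lambda^j,\phi\rangle&=(p_j,q_j,p_{j-1})^T .
\end{aligned}\tag{12}$$

**Definition 8 (Weighted estimator for confounding strength).** Let $\hat y_j=\frac1d\hat\beta^TS^j\hat\beta$ and $\hat\phi_j=(\hat p_j,\hat q_j,\hat p_{j-1})^T$. The estimator $\hat\zeta_N$ is computed in three steps.

1. Find a pilot estimate $\tilde\vartheta=(\tilde b,\tilde a,\hat s)$ from the two linear equations $\hat y_j=\hat\phi_j^T\tilde\vartheta$, $j=1,2$.
2. In (3), (10), (12) and $\sigma_s^2$, replace $(\vartheta,\gamma,p_j,q_j)$ by $(\tilde\vartheta,d/n,\hat p_j,\hat q_j)$. Let $(\hat f_1,\dots,\hat f_N,\hat c)$ solve the resulting quadratic program.
3. Set
$$\log\frac{\hat\zeta_N}{1-\hat\zeta_N}=\log\frac{\tilde a\,\hat q_0}{\tilde b}+\sum_{j=1}^N\hat f_j\big(\hat y_j-\hat\phi_j^T\tilde\vartheta\big).$$

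If a step has no unique solution, or if $\tilde\vartheta\notin(0,\infty)^3$, set $\hat\zeta_N=0$.

**Theorem 9 (The weighted estimator is efficient).**

1. Under Assumption 1, for every fixed $N\ge2$,
$$\sqrt d\,(\hat\zeta_N-\zeta)\Rightarrow\mathcal N(0,\kappa^2V_N)\qquad\text{and}\qquad d\,\mathbb E(\hat\zeta_N-\zeta)^2\to\kappa^2V_N.$$
Moreover, $V_N\downarrow V$ as $N\to\infty$.
2. There is a single sequence $N(d)\to\infty$ such that, along every sequence of models satisfying Assumption 1,
$$\limsup_{d\to\infty}\,d\,\mathbb E(\hat\zeta_{N(d)}-\zeta)^2\le\kappa^2V.$$

The proof, in Appendix C, shows that the rescaled error is asymptotically $\kappa(L-Z)$ for the optimal polynomial weight.

Assumption 1 allows arbitrary eigenvectors and arbitrary convergent parameters. The second statement therefore also bounds the suprema in Theorem 7, and **the local asymptotic minimax squared error equals $\kappa^2V/d$.**

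### 5.2 Correcting the population likelihood can be arbitrarily inefficient

We recall the estimator of Rendsburg et al. (2022). For $\theta>0$, let $\eta=\eta(\theta)<0$ solve $\frac1n\operatorname{Tr}(X^TX/n-\eta)^{-1}=1/\theta$. Put
$$A_0=\tfrac1d\operatorname{Tr}(S-\eta)^{-1},\qquad A_1=\tfrac1d\hat\beta^TS(S-\eta)^{-1}\hat\beta,\qquad G_i=-\frac\eta\theta A_0A_i+\partial_\theta A_i .$$
Then $G_1-\hat sG_0$ is their estimate of the numerator of the population likelihood derivative. (We take the sign of $\partial_\theta A_i$ from their formula for that derivative.) A root $\theta^{\rm RMT}$ estimates $a/b$. The estimator $\zeta^{\rm RMT}$ has odds $\tau^{\rm RMT}\theta^{\rm RMT}$, where $\tau^{\rm RMT}=(1-d/n)\hat p_{-1}$.

**Proposition 10 (Unbounded loss of efficiency).** Fix $\nu$ and the limit of $\vartheta$. There are constants $c_0,C_0>0$ such that, for all $\gamma$ sufficiently close to $1$ and every consistent choice of roots $\theta^{\rm RMT}$,
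$$\liminf_{d\to\infty}d\,\mathbb E(\zeta^{\rm RMT}-\zeta)^2\ge\frac{c_0}{1-\gamma},\qquad\text{while}\qquad\kappa^2V\le\kappa^2V_3\le C_0 .$$

The reason is that $\zeta^{\rm RMT}$ learns the noise level only from the $n-d$ residual degrees of freedom. The weighted estimator also learns it from $\hat\beta$. The proof is in Appendix D.

### 5.3 Ridge regression is not optimal for the causal effect

Proposition 4 also determines how well $\beta$ can be recovered in the Euclidean norm, which is the norm that defines $\zeta$.

**Theorem 11 (Minimax error for the causal effect).** Under Assumption 1, with $\vartheta$ and the eigenvalues of $\Sigma$ known,
$$\lim_{d\to\infty}\ \inf_{\check\beta}\ \sup_{O^TO=I}\ \tfrac1d\,\mathbb E_{O\Sigma O^T,\vartheta}\|\check\beta-\beta\|^2=\int\Big(b-\frac{b^2}{v}\Big)d\mu .$$
The estimator $(b/v)(S)\hat\beta$ attains this limit. Ridge regression with any fixed penalty has a strictly larger limiting risk.

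*Proof.* For a test function $\psi$, the risk of $\psi(S)\hat\beta$ does not depend on $O$. By (2), it tends to
$$\int(\psi^2v-2b\psi+b)\,d\mu=\int\Big(b-\frac{b^2}v\Big)d\mu+\int v\Big(\psi-\frac bv\Big)^2d\mu .$$
This gives the upper bound. By Proposition 4, the choice $\psi=b/v$ has the same limiting risk as the Bayes estimator of the rotated model, which gives the lower bound.

Ridge regression with penalty $x\ge0$ has $\psi=\lambda/(\lambda+x)$. If this equalled $b/v$ almost everywhere, then $\lambda\omega$ would be constant, and hence equal to $q_1=1$. This would give $\tau=q_0=p_{-1}=\tau/(1-\gamma)$, a contradiction. ∎

## 6 Discussion

We determined how accurately confounding strength can be estimated when the covariance eigenvectors are known only through a proportional sample. The answer depends on the covariance through the sample spectrum, the Ledoit–Péché function $\omega$ and the divided differences of $\omega$. The function $\omega$ removes the bias of the plug-in approach, and its divided differences determine the optimal weights.

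Our results are asymptotic and rely on Gaussian features and mechanisms. They require $\gamma<1$ and positive limits for $b$, $a$ and $s$, which excludes the boundary case $\tilde\gamma=1$ of Rendsburg et al. (2022). The estimators $\hat\zeta_N$ are explicit, but the sequence $N(d)$ comes from a compactness argument, and we give no practical rule for choosing the degree. Finally, all guarantees presuppose independent causal mechanisms. Without such an assumption, confounding strength is not identified.

## A Proof of Proposition 3

For $\epsilon>0$, define
$$r_\epsilon(x)=\frac{x}{x^2+\epsilon^2},\qquad \chi_\epsilon(x)=1-x\,r_\epsilon(x)=\frac{\epsilon^2}{x^2+\epsilon^2}.$$
The random measure $\frac1d\sum_{i,j}\Omega_{ij}^2\,\delta_{(\lambda_i,\lambda_j)}$ has moments that converge by (3). By (T1), it is supported in a fixed compact set with probability tending to one. It therefore converges weakly, in probability, to a deterministic measure $\Pi$ with moments $\pi_{ij}$. The total mass of $\Pi$ is $\tau_2=\pi_{00}=(1-\gamma)q_{-1}$.

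**Off the diagonal.** Formula (3) gives $\pi_{i+1,j}-\pi_{i,j+1}=\gamma(p_iq_j-q_ip_j)$. Compactly supported signed measures are determined by their moments, so
$$(\lambda-\lambda')\,d\Pi=\gamma\big(\omega(\lambda')-\omega(\lambda)\big)\,d\mu(\lambda)\,d\mu(\lambda').$$
Thus $\Pi$ has density $k$ with respect to $\mu\otimes\mu$ off the diagonal, and $k\ge0$. Since $\sum_j\Omega_{ij}^2\le h_1^{-2}$, each marginal of $\Pi$ is at most $h_1^{-2}\mu$. Hence $\mathcal K1\le h_1^{-2}$, and Schur's test bounds $\mathcal K$.

**On the diagonal.** Keep only the terms with $i=j$, and use
$$\Omega_{ii}^2\ge2\omega(\lambda_i)\Omega_{ii}-\omega(\lambda_i)^2.$$
By (2), the restriction of $\Pi$ to the diagonal dominates $\omega^2\,d\mu$.

It remains to compare total masses. By (T2), uniformly on the support of $\mu$,
$$\omega(\lambda)=\frac{1-\gamma}\lambda+2\gamma\lim_{\epsilon\to0}\int r_\epsilon(\lambda-\lambda')\,d\mu(\lambda').$$
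Multiply by $\omega(\lambda)$, integrate, and use that $r_\epsilon$ is odd:
$$\int\omega^2d\mu=(1-\gamma)q_{-1}-\lim_{\epsilon\to0}\iint\big(1-\chi_\epsilon(\lambda-\lambda')\big)k\,d\mu\,d\mu=\tau_2-\iint k\,d\mu\,d\mu .$$
The two parts already found thus account for the whole mass of $\Pi$. ∎

## B Proof of Proposition 4

**Step 1: Removing a neighborhood of the diagonal.** Put $r_{ij}=r_\epsilon(\lambda_i-\lambda_j)$, so that $r_{ii}=0$ and $|r_{ij}|\le1/(2\epsilon)$. Decompose
$$\Omega=\omega(S)+\Omega^\epsilon+R^\epsilon,\qquad \Omega^\epsilon_{ij}=(\lambda_i-\lambda_j)\,r_{ij}\,\Omega_{ij}.\tag{13}$$
Then $R^\epsilon_{ij}=\chi_\epsilon(\lambda_i-\lambda_j)\Omega_{ij}-\omega(\lambda_i)1_{i=j}$. By Proposition 3 and (2), the bounded random variable $\frac1d\|R^\epsilon\|_F^2$ converges to
$$\rho(\epsilon)^2:=\iint\chi_\epsilon(\lambda-\lambda')^2\,k\,d\mu\,d\mu .$$
Since $\mu$ has no atoms and $k$ is integrable, $\rho(\epsilon)\to0$ as $\epsilon\to0$. For $B=f(S)$ or $B=f(S)\Omega$, (6) and (T1) give
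$$\|B^TR^\epsilon\|_*=O(\rho(\epsilon)).\tag{14}$$

**Step 2: Integration by parts.** Let $\varphi_K$ be the density of $\mathcal N(0,K)$. For a polynomial $P(t)$ in $t\in\mathbb R^d$ whose coefficients depend on $S$ and smoothly on $\Omega$, put
$$[\![P]\!]=\frac{P(-\nabla)\varphi_K}{\varphi_K}(\hat\beta).$$
In particular $[\![t_i]\!]=\xi_i$ and $[\![t^TAt]\!]=H(A)$. Suppose that $P(t)=\langle\mathsf C,t^{\otimes\ell}\rangle$ for a tensor $\mathsf C$. Orthogonality of Hermite polynomials and $K\succeq bI$ then give
$$\mathbb E\big([\![P]\!]^2\mid S,\Omega\big)\le\ell!\,b^{-\ell}\,\|\mathsf C\|_F^2 .\tag{15}$$

The determinant of $\Omega$ is constant on its orbit, and $\hat s$ is independent of $(\Omega,S,\hat\beta)$. Hence, given $D$, the density of $\Omega$ with respect to the invariant measure on the orbit is proportional to
$$\exp\big(-\tfrac n2\operatorname{Tr}S\Omega\big)\,\varphi_K(\hat\beta).$$
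For $i\ne j$, let $E_{ij}=e_ie_j^T-e_je_i^T$. Let $\partial_{ij}$ be the derivative at $x=0$ along $\Omega\mapsto e^{xE_{ij}}\Omega e^{-xE_{ij}}$, with $D$ held fixed. Then
$$\partial_{ij}\Omega=E_{ij}\Omega-\Omega E_{ij},\qquad \partial_{ij}\operatorname{Tr}S\Omega=2(\lambda_i-\lambda_j)\Omega_{ij}.$$
The heat equation for Gaussian densities gives
$$\partial_{ij}\varphi_K=a\,Q_{ij}(-\nabla)\varphi_K,\qquad Q_{ij}(t)=\tfrac12t^T(\partial_{ij}\Omega)t=t_i(\Omega t)_j-t_j(\Omega t)_i .$$
The integral of $\partial_{ij}\{e^{-\frac n2\operatorname{Tr}S\Omega}\,(P(-\nabla)\varphi_K)(\hat\beta)\}$ over the orbit vanishes. This yields the exact identity
$$n(\lambda_i-\lambda_j)\,\mathbb E\big([\![\Omega_{ij}P]\!]\mid D\big)=\mathbb E\big([\![\partial_{ij}P+aQ_{ij}P]\!]\mid D\big).\tag{16}$$

Apply (16) to $P=n^{-1}r_{ij}(Bt)_it_j$ and sum over $i\ne j$. The left side becomes $\mathbb E[H(B^T\Omega^\epsilon)\mid D]$. The terms with $Q_{ij}$ add up to the quartic polynomial
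$$\frac an\sum_{i,j}r_{ij}\,(Bt)_i\,t_j\,\big(t_i(\Omega t)_j-(\Omega t)_i\,t_j\big).$$
Each of its two coefficient tensors arises from $\frac an\sum r_{ij}\,e_i\otimes e_j\otimes e_i\otimes e_j$ by applying $B^T$ to one factor and $\Omega$ to another. Its norm is therefore at most $a\|B\|\|\Omega\|\,d/(2\epsilon n)=O_L(1/\epsilon)$. By (15), the quartic term vanishes after division by $\sqrt d$. We conclude that, for fixed $\epsilon$,
$$\|B^T\Omega^\epsilon-A_B\|_*=0,\qquad\text{where}\quad t^TA_Bt=\frac1n\sum_{i\ne j}r_{ij}\big((\partial_{ij}B)t\big)_i\,t_j .\tag{17}$$

**Step 3: One factor $\Omega$.** For $B=f(S)$ we have $A_B=0$. Combining (13), (14) and (17), and letting $\epsilon\to0$, gives
$$\|f(S)\Omega-(f\omega)(S)\|_*=0 .\tag{18}$$
The same holds for $\Omega f(S)$, because $H(A)=H(A^T)$.

**Step 4: Two factors $\Omega$.** For $B=f(S)\Omega$ and $i\neq j$,
$$\big((\partial_{ij}B)t\big)_i=f(\lambda_i)\big((\Omega t)_j-\Omega_{ii}t_j+\Omega_{ij}t_i\big).$$
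So we may take $A_B=\hat\psi_1(S)\Omega-\hat\psi_2(S)+F$, where $F_{ij}=n^{-1}r_{ij}f(\lambda_i)\Omega_{ij}$ and
$$\hat\psi_1(x)=\frac1n\sum_ir_\epsilon(\lambda_i-x)f(\lambda_i),\qquad \hat\psi_2(x)=\frac1n\sum_ir_\epsilon(\lambda_i-x)f(\lambda_i)\Omega_{ii}.$$
The matrix $F$ is negligible, since $\|F\|_F=O_L(d^{-1/2}/\epsilon)$.

For fixed $\epsilon$, the functions $\hat\psi_1$ and $\hat\psi_2$ have suprema and Lipschitz constants $O_L(1)$. By (T1) and (2), they converge locally uniformly in probability to
$$\psi_1(x)=\gamma\int r_\epsilon(\lambda-x)f(\lambda)\,d\mu,\qquad \psi_2(x)=\gamma\int r_\epsilon(\lambda-x)f(\lambda)\omega(\lambda)\,d\mu .$$
By (6), we may replace them by these limits. Then (18) gives $\|A_B-(\psi_1\omega-\psi_2)(S)\|_*=0$, and
$$(\psi_1\omega-\psi_2)(x)=\int\big(1-\chi_\epsilon(\lambda-x)\big)\,k(x,\lambda)f(\lambda)\,d\mu(\lambda).$$
As $\epsilon\to0$, this function converges to $\mathcal Kf$ in $L^2(\mu)$ by dominated convergence.

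Now use (13) to write
$$\Omega f(S)\Omega=\Omega\,(f\omega)(S)+B^T\Omega^\epsilon+B^TR^\epsilon .$$
The three terms are handled by (18), (17) and (14), respectively. Letting $\epsilon\to0$ proves $\Omega f(S)\Omega\simeq\omega^2f+\mathcal Kf$. Expanding $K=bI+sS^{-1}+a\Omega$ then gives $Kf(S)K\simeq\Gamma f$.

**Step 5: The posterior mean.** Fix $i$, apply (16) to $P=n^{-1}r_{ij}t_j$, and sum over $j\ne i$. The left side is $\mathbb E[(\Omega^\epsilon\xi)_i\mid D]$. The right side involves only a cubic polynomial, whose coefficient tensor has norm $O(d^{-1/2}/\epsilon)$. Using (15) and summing over $i$ gives
$$\mathbb E\big\|\mathbb E[\Omega^\epsilon\xi\mid D]\big\|^2=O(\epsilon^{-2}).$$
We also have $\mathbb E\|R^\epsilon\xi\|^2\le b^{-1}\mathbb E\|R^\epsilon\|_F^2$. Take conditional expectations given $D$ in
$$\hat\beta=K\xi=v(S)\xi+a\Omega^\epsilon\xi+aR^\epsilon\xi .$$
Since $\mathbb E[\beta\mid D]=b\,\mathbb E[\xi\mid D]$ and $v\ge b$, we find
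$$\limsup_{d\to\infty}\tfrac1d\,\mathbb E\big\|\mathbb E[\beta\mid D]-(b/v)(S)\hat\beta\big\|^2=O(\rho(\epsilon)^2).$$
Letting $\epsilon\to0$ completes the proof. ∎

## C Proof of Theorem 9

**Expansion.** By Lemma 2,
$$\sqrt d\,(\hat y_j-\hat\phi_j^T\vartheta)=L(\lambda^j,0)+O_L(d^{-1/2}),\qquad \hat q_0=\tau_d+O_L(1/d).$$
By (4), the pilot equations are asymptotically nonsingular, so $\tilde\vartheta-\vartheta=O_P(d^{-1/2})$.

The limiting quadratic program is strictly convex, because $\Gamma\succeq b^2$ and $\mu$ has a density. Its constraints have full rank by (4). Its solution $(f^N,c^N)$ thus depends smoothly on the coefficients, and $(\hat f,\hat c)\to(f^N,c^N)$ in probability.

The empirical constraint reads $\sum_j\hat f_j\hat\phi_j+\hat ce_3=g(\tilde\vartheta)$. It implies
$$\sum_j\hat f_j(\hat y_j-\hat\phi_j^T\tilde\vartheta)=\sum_j\hat f_j(\hat y_j-\hat\phi_j^T\vartheta)+\hat c\,(\hat s-s)-g(\tilde\vartheta)^T(\tilde\vartheta-\vartheta).$$
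The last term cancels $\log(\tilde a/\tilde b)-\log(a/b)$ up to $O_P(1/d)$. Together with (1), this gives
$$\sqrt d\,(\hat\zeta_N-\zeta)=\kappa\big(L(f^N,c^N)-Z\big)+o_P(1).$$

**Normality and risk.** Given $X$, the variable $L-Z$ is a centered quadratic form in standard Gaussians, whose matrix has operator norm $O_P(d^{-1/2})$. Its conditional variance tends to $V_N$ in probability, as in (9). Lyapunov's theorem gives the normal limit.

The estimator $\hat\zeta_N$ is a bounded function of $d/n$ and finitely many statistics $\hat y_j,\hat p_j,\hat q_j,\hat s$, and this function is smooth near their limits. The statistics differ from their means by $O_L(d^{-1/2})$. At the means, the function equals $a\tau_d/(b+a\tau_d)$ by Lemma 2. Hence $\sqrt d(\hat\zeta_N-\zeta)=O_L(1)$, and the second moment converges as well.

**Convergence of $V_N$.** Polynomials that vanish at zero are dense in $L^2(\mu)$, because $\mu$ has compact support in $(0,\infty)$. Approximate $f_*$ by such polynomials. By (4), vanishing corrections to $f_1$, $f_2$ and $c$ restore the constraint (10). Since $\mathcal V$ is continuous, $V_N\downarrow V$.

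**Choice of the degree.** Let $\mathcal C_N$ be the class of models in which

- $d/n\in[1/N,1-1/N]$;
- the eigenvalues of $\Sigma$ and the entries of $\vartheta$ lie in $[1/N,N]$;
- the spectral distribution $\nu_d$ of $\Sigma$ has variance at least $1/N$.

By (12), Lemma 2 and (T1), $\kappa^2V_N$ is a continuous function of $(\nu,\gamma,\vartheta)$ on the corresponding compact set. Every sequence in $\mathcal C_N$ with $d\to\infty$ has a subsequence that satisfies Assumption 1. The first statement of the theorem therefore holds uniformly on $\mathcal C_N$. So there are increasing integers $d_N$ such that
$$d\,\mathbb E(\hat\zeta_N-\zeta)^2\le(\kappa^2V_N)(\nu_d,d/n,\vartheta)+1/N\qquad\text{on }\mathcal C_N\text{ for all }d\ge d_N .$$

Put $N(d)=\max\{N:d_N\le d\}$. A sequence of models satisfying Assumption 1 eventually lies in $\mathcal C_{N(d)}$. Since $V_N$ is nonincreasing in $N$, the limit superior of its rescaled risk is at most $\kappa^2V_{N_0}$ for every fixed $N_0$. Let $N_0\to\infty$. ∎

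## D Proof of Proposition 10

**Lower bound.** Put $\theta^*=a/b$ and
$$m(\theta)=\int\frac{d\nu}{\lambda+\theta},\qquad \Upsilon(\theta)=\operatorname{Var}_\nu\Big[\frac1{\lambda+\theta}\Big]>0.$$
We use the following limits, which are consequences of the Marčenko–Pastur equation (Rendsburg et al., 2022, Section 5 and Appendix C):
$$-\frac\eta\theta A_0\to m,\qquad A_0\to\frac{m}{1-\gamma+\gamma\theta m},\qquad A_1-sA_0\to\int\frac{b\lambda+a}{\lambda+\theta}\,d\nu .$$
The resolvent expressions are analytic in $\eta$ and locally bounded off $[0,\infty)$, and the equation for $\eta$ has a nonvanishing derivative. By Vitali's theorem, the limits therefore hold locally uniformly in $\theta$, together with all derivatives. Differentiation gives
$$G_1-sG_0\to b(\theta-\theta^*)\Upsilon,\qquad G_0\to g_0:=-\frac{(1-\gamma)\Upsilon+\gamma m^2(1-\theta m)}{(1-\gamma+\gamma\theta m)^2}<0 .$$

Let $\Phi=G_1/G_0$, so that $\Phi(\theta^{\rm RMT})=\hat s$. Define $\theta_\zeta$ by $\tau^{\rm RMT}\theta_\zeta=\zeta/(1-\zeta)$. Both $\theta_\zeta$ and $\theta^{\rm RMT}$ converge to $\theta^*$, so the mean value theorem yields
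$$\hat s-\Phi(\theta_\zeta)=\Big(\frac{a\,\Upsilon(\theta^*)}{\kappa\,g_0(\theta^*)}+o_P(1)\Big)(\zeta^{\rm RMT}-\zeta).$$

The variable $\Phi(\theta_\zeta)$ is independent of $\hat s$, and $\sqrt d(\hat s-s)\Rightarrow\mathcal N(0,\sigma_s^2)$. A shift can only increase the two-sided tail probabilities of a centered Gaussian. Integrating these tail probabilities with Fatou's lemma gives
$$\liminf_{d\to\infty}d\,\mathbb E(\zeta^{\rm RMT}-\zeta)^2\ge\frac{2\gamma s^2}{1-\gamma}\Big(\frac{\kappa\,g_0(\theta^*)}{a\,\Upsilon(\theta^*)}\Big)^2 .$$
As $\gamma\to1$, we have $g_0(\theta^*)\to-(1-\theta^*m(\theta^*))/\theta^{*2}\ne0$. This proves the first claim.

**Upper bound.** Take $c=0$ and $f=f_1\lambda+f_2\lambda^2+f_3\lambda^3$. The constraint (10) becomes a linear system with columns $(p_j,q_j,p_{j-1})^T$, $j=1,2,3$. Its entries are polynomials in $\gamma$. Write $\nu_j=\int\lambda^jd\nu$. At $\gamma=1$,
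$$(p_1,p_2,p_3)=(\nu_1,\ \nu_2+\nu_1^2,\ \nu_3+3\nu_1\nu_2+\nu_1^3),\qquad (q_1,q_2,q_3)=(1,\ 2p_1,\ 2p_2+p_1^2).$$
The determinant is then $\nu_2^2-\nu_1\nu_3$. It is strictly negative by the Cauchy–Schwarz inequality, because $\nu$ is not a point mass. So the solution $f$ stays bounded as $\gamma\to1$. The coefficients (12) stay bounded too, and hence so does $\mathcal V(f,0)\ge V_3$. ∎
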